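# Stefan's Foliation Theorem Holds for Path Differentiable Vector Fields and Can Fail for Lexicographically Smooth Ones

Claude

*Autonomous unpublished manuscript*

**Abstract** The orbits of a family of smooth vector fields are submanifolds, and they fit together as a singular foliation. This article examines both conclusions for families of locally Lipschitz continuous ordinary differential equations, with no involutivity or constant-rank assumption. If the right-hand sides are directionally differentiable, every orbit is shown to be an immersed Lipschitz submanifold. If they are lexicographically smooth, its dimension is the largest rank of a lexicographic sensitivity matrix. If they are path differentiable, and in particular if they are semismooth, the orbits form a singular foliation with bi-Lipschitz charts, and controllability on compact sets survives uniformly small perturbations. In contrast, two Lipschitz continuous, everywhere differentiable vector fields are constructed, in high dimension, whose orbits do not form a singular foliation even topologically. The construction uses Wall's finiteness obstruction.

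**Keywords** Sensitivity analysis · Nonsmooth analysis · Orbit theorem · Singular foliations · Controllability

**Mathematics Subject Classification** 49J52 · 93B03 · 93B05 · 57R30 · 57Q12

## 1 Introduction

Sensitivities of solutions of ordinary differential equations (ODEs) indicate the directions in which a state can be moved by varying parameters. For nonsmooth right-hand sides, the variational inclusions of Clarke [1] and of Pang and Stewart [2] can overestimate these sensitivities. Khan and Barton [3] instead obtain exact ODEs for the directional derivatives of a solution, and for its lexicographic derivatives in the sense of Nesterov [4]. This raises the question of whether exact sensitivities determine the geometry of the set of attainable states.

For smooth systems they do. The *orbit* of a point consists of the states attained by following the vector fields of a given family in succession, forward or backward in time. Sussmann [5] and Stefan [6] show that each orbit is an immersed submanifold, whose dimension is the largest rank of a sensitivity matrix with respect to the durations. Stefan shows further that the orbits form a *singular foliation*: near a point of an $r$-dimensional orbit, the state space is a product whose $r$-dimensional slices each lie in one orbit. His result includes continuously differentiable vector fields.

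For Lipschitz vector fields, Simić [7] and Rampazzo [8] prove Frobenius theorems under involutivity and constant rank. Montanari and Morbidelli [9] allow variable rank under a quantitative involutivity condition, and ask in their Remark 1.2(c) whether a version of Sussmann's theorem holds without it. In all of these results the vector fields span the tangent spaces of the orbits, so switching between fields creates no new directions.

The goal of this article is to study Lipschitz charts and local product structure without such restrictions. Three results are proved for locally Lipschitz continuous vector fields.

1. For directionally differentiable fields, orbits are immersed Lipschitz submanifolds (Theorem 3.1). For lexicographically smooth fields, the sensitivities of [3] give their dimension exactly (Corollary 3.1). Example A.1 shows that orbits need not be $C^1$, and that Clarke's generalized Jacobian and its plenary hull can give the wrong dimension.
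2. For path differentiable fields, Stefan's theorem holds with bi-Lipschitz charts (Theorem 4.1). This class contains the piecewise differentiable, semialgebraic and semismooth fields. Sussmann's results [10] on normal reachability and on the robustness of controllability also extend to it (Theorem 4.2).
3. Stefan's theorem can fail for lexicographically smooth fields, even if they are differentiable everywhere and the charts need only be homeomorphisms (Theorem 5.1).

Thus, every orbit can be a Lipschitz submanifold while the orbits fail to form a foliation.

Several ideas are borrowed. Maximizing the rank is the method of [5, 6]. Combining homogeneity with Baire's theorem resembles an argument of Repovš, Skopenkov and Ščepin [11]. That algebraic K-theory can obstruct local product structures in spaces that are homogeneous along strata is known in geometric topology; see Quinn [12].

Section 2 collects definitions and known results. Sections 3, 4 and 5 prove the three results in turn.

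## 2 Background

Norms are Euclidean, $\mathcal H^r$ is Hausdorff measure, and $\mathbb T=\mathbb R/\mathbb Z$. The *rank* of a mapping at a point of differentiability is the rank of its Jacobian there.

### 2.1 Classes of Nonsmooth Functions

All functions in this subsection are locally Lipschitz continuous. The Jacobian of $f$ is $Jf$, and Clarke's generalized Jacobian is $\partial f$. If $f$ is directionally differentiable at $x$, then $(f(x+\rho v)-f(x))/\rho$ converges to $f'(x;v)$ locally uniformly in $v$ as $\rho\downarrow0$.

The function $f$ is *lexicographically smooth* [4] iff the functions
$$f^{(0)}=f'(x;\cdot),\qquad f^{(j)}=[f^{(j-1)}]'(m_j;\cdot)$$
exist for all $x$ and all directions $m_1,m_2,\dots$. If the directions are the columns of a nonsingular matrix $M$, the last function is linear. Its matrix is the *lexicographic derivative* $J_Lf(x;M)$, which equals $Jf(x)$ whenever the latter exists. In particular, everywhere differentiable functions are lexicographically smooth.

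The function $f$ is *path differentiable* [13] iff, for every absolutely continuous curve $\gamma$ and almost every $t$,
$$(f\circ\gamma)'(t)=H\gamma'(t),\qquad\forall H\in\partial f(\gamma(t)).$$
Continuously differentiable, convex and semialgebraic functions are path differentiable [13]. All three classes above are closed under composition and under forming tuples.

A *semismooth* function satisfies $f(y)-f(x)-H(y-x)=o(\|y-x\|)$ as $y\to x$, uniformly in $H\in\partial f(y)$. Piecewise differentiable functions are semismooth. The following observation is included for completeness; compare [14].

**Lemma 2.1** *Semismooth functions are path differentiable.*

*Proof* Fix $\gamma$ and $\varepsilon>0$. Let $I_j$ be the set of $t$ for which
$$\|f(\gamma(t'))-f(\gamma(t))-H(\gamma(t')-\gamma(t))\|\le\varepsilon|t'-t|$$
whenever $|t'-t|<1/j$ and $H\in\partial f(\gamma(t'))$. Every point of differentiability of $\gamma$ lies in some $I_j$. All but countably many $t\in I_j$ are limits of other points $t'\in I_j$. Exchanging the roles of $t$ and $t'$ and letting $t'\to t$ gives $\|(f\circ\gamma)'(t)-H\gamma'(t)\|\le\varepsilon$ for all $H\in\partial f(\gamma(t))$ and almost every $t$. Now let $\varepsilon\to0$ along a sequence. □

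### 2.2 Flows, Orbits and Product Charts

Throughout, $X\subset\mathbb R^n$ is open, and $\mathcal F$ is a nonempty, possibly infinite family of locally Lipschitz continuous vector fields on $X$. The local flow of $f$ is $\phi^f_t$. For a *word* $\xi=(f_1,\dots,f_k)\in\mathcal F^k$, let
$$\Phi^\xi(s,c)=\Phi^\xi_s(c):=\phi^{f_k}_{s_k}\circ\cdots\circ\phi^{f_1}_{s_1}(c).$$
This mapping is locally Lipschitz continuous on an open subset of $\mathbb R^k\times X$. The following terms will be used.

- Each $\Phi^\xi_s$ is a *transition map*. Its inverse is also a transition map.
- Each $E=\Phi^\xi(\cdot,c)$ is an *endpoint map based at $c$*. Its composition $E\circ a$ with an affine map $a$ is a *slice*.
- If $y$ is in the range of $\Phi^\xi_s$, the *variation* of $\Phi^\xi_s$ at $y$ is the family $h_v=\Phi^\xi_{s+v}\circ(\Phi^\xi_s)^{-1}$, defined near $y$ for small $v$.

**Lemma 2.2** *If all members of $\mathcal F$ are directionally differentiable, then so is each $\Phi^\xi$. The same holds for lexicographic smoothness and for path differentiability.*

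*Proof* The time-one map of a globally Lipschitz field in one of these classes belongs to the same class, by [3, Theorems 4.1 and 4.2] and by Marx and Pauwels [15]. Apply this to $\dot p=0$, $\dot x=pf(x)$, after a smooth cutoff away from a given trajectory. The time-one map is $(t,c)\mapsto(t,\phi^f_t(c))$. The result follows by composition. □

The *orbit* $O$ of $c$ is the union of the images of the endpoint maps based at $c$. The *orbit topology* is the finest topology on $O$ for which all endpoint maps based in $O$ are continuous. It is connected and finer than the Euclidean topology. Slices are continuous for it, so transition maps are homeomorphisms between orbit-open sets. The *rank* of $O$ is the largest rank attained by an endpoint map based in $O$. An orbit of rank zero is a point.

A *plaque* is an orbit-open set on which the orbit and Euclidean topologies agree. Two plaques containing $y$ coincide in a Euclidean neighborhood of $y$. A transition map sends each plaque contained in its domain to a plaque.

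**Definition 2.1** An orbit is an *immersed Lipschitz submanifold of dimension $r$* iff it is covered by plaques $P$ with the following property: there exist an open set $U\supset P$ in $\mathbb R^n$ and a bi-Lipschitz map $\Gamma:U\to\mathbb R^n$ such that $\Gamma(P)=\Gamma(U)\cap(\mathbb R^r\times\{0\})$.

By the Poincaré–Volterra theorem [16, §23], a connected Hausdorff manifold that injects continuously into $\mathbb R^n$ is second countable. Such an orbit therefore has Hausdorff dimension $r$.

**Definition 2.2** Let $y$ lie in an orbit of rank $r$. A *product chart* at $y$ is a homeomorphism $\Psi$ from $U\times W$ onto an open neighborhood of $y$, where $U\subset\mathbb R^r$ is an open ball and $W$ is a topological space, such that each set $\Psi(U\times\{w\})$ is contained in one orbit.

Stefan's theorem provides product charts that are diffeomorphisms, with $W$ open in $\mathbb R^{n-r}$.

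### 2.3 Results from Geometric Measure Theory

Brouwer's fixed point theorem has the following consequence.

**(B)** If $F$ is continuous on $\{\|u\|\le\rho\}\subset\mathbb R^r$ and $\|F(u)-u\|\le\rho/2$, then the image of $F$ contains $\{\|u\|\le\rho/2\}$.

Let $Q\subset\mathbb R^r$ be a finite union of closed cubes of a grid, and let $e:Q\to\mathbb R^n$ be Lipschitz. Denote by $S(e,Q)\subset e(Q)$ the support of the current $\omega\mapsto\int_Qe^*\omega$, which acts on smooth $r$-forms. Functoriality of Lipschitz push-forwards and the homotopy formula [17, §4.1] give the following.

**(C1)** If $g$ is bi-Lipschitz on $e(Q)$, then $S(g\circ e,Q)=g(S(e,Q))$. In particular, $S(e,Q)=e(Q)$ when $e$ is bi-Lipschitz.

**(C2)** If $K:[0,1]\times Q\to\mathbb R^n$ is Lipschitz and $\omega$ vanishes near $K([0,1]\times\partial Q)$, then
$$\int_QK_1^*\omega-\int_QK_0^*\omega=\int_{[0,1]\times Q}K^*d\omega .$$

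A set $P$ has the closed *tangent cone* $T_yP$ at $y\in P$ iff $\operatorname{dist}(\cdot,(P-y)/\rho)$ converges to $\operatorname{dist}(\cdot,T_yP)$ locally uniformly as $\rho\downarrow0$. Suppose that $g$ is a bi-Lipschitz homeomorphism between open sets and is directionally differentiable at $y$. If $T_yP$ exists, then
$$T_{g(y)}\,g(P)=g'(y;T_yP),\tag{1}$$
because the rescalings of $g$ are uniformly bi-Lipschitz and converge locally uniformly.

### 2.4 Results from Topology

These results are used only in Section 5.

**(T1)** There is a connected CW complex $Y$ that is dominated by a finite complex but is not homotopy equivalent to one (Wall [18]). For such $Y$, the product $Y\times\mathbb T$ is homotopy equivalent to a finite complex (Mather [19]).

**(T2)** Every compact metric absolute neighborhood retract (ANR) is homotopy equivalent to a finite complex (West [20]).

**(T3)** If $a$ is a homotopy equivalence of finite connected complexes, then $a\times\mathrm{id}_{\mathbb T}$ has zero Whitehead torsion (Kwun and Szczarba [21]).

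**(T4)** A compact smooth h-cobordism of dimension at least six, between closed connected manifolds and with zero torsion, is a product (the s-cobordism theorem; see [22]).

**(T5)** Let $M$ be a compact smooth $d$-manifold, possibly with boundary, and let $M'$ be a manifold without boundary. If $\dim M'\ge2d+1$, every map $M\to M'$ is homotopic to an embedding. If $\dim M'\ge2d+3$, homotopic embeddings are related by a compactly supported smooth isotopy of $M'$ [23].

## 3 Orbits for Directionally Differentiable Right-Hand Sides

The smooth proofs rely on the constant rank theorem, which is unavailable here. Its role is taken by the support of a current.

### 3.1 Constructing Plaques

This subsection uses only local Lipschitz continuity.

**Lemma 3.1** *Let $E$ be locally Lipschitz continuous on an open subset of $\mathbb R^k$, with rank at most $r$ almost everywhere. For every affine map $a$, the composition $E\circ a$ has rank at most $r$ wherever it is differentiable.*

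*Proof* Otherwise there are a point $s$ and linear maps $B:\mathbb R^{r+1}\to\mathbb R^k$ and $\pi:\mathbb R^n\to\mathbb R^{r+1}$ such that $u\mapsto\pi E(s+Bu)$ has derivative $I$ at $0$. By (B), there is a small ball whose image under $u\mapsto\pi E(s'+Bu)$ has nonempty interior for every $s'$ near $s$. By Fubini's theorem, for almost every $s'$ this map has rank at most $r$ almost everywhere. Its image is then null by the area formula, a contradiction. □

**Lemma 3.2** *Let $D\subset\mathbb R^r$ be a closed cube, let $e:D\to X$ be Lipschitz, and let $S=S(e,D)$. Let $h$ be a variation at a point $y\in S\setminus e(\partial D)$. Suppose that $(v,u)\mapsto h_v(e(u))$ has rank at most $r$ almost everywhere near $\{0\}\times e^{-1}(y)$. Then, for all $(v,z)$ near $(0,y)$,*
$$z\in S\iff h_v(z)\in S.$$

*Proof* Choose a finite union $Q\subset\operatorname{int}D$ of grid cubes with $e^{-1}(y)\subset\operatorname{int}Q$, so small that the hypotheses hold near $\{0\}\times Q$. Put $K(t,u)=h_{tv}(e(u))$. Since $y\notin e(D\setminus\operatorname{int}Q)$, there is an open ball $U$ about $y$ on which $S$ and $S(e,Q)$ agree, and which misses $K([0,1]\times\partial Q)$ for all small $v$.

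By Lemma 3.1, $K$ has rank at most $r$, so $K^*d\omega=0$ for every $r$-form $\omega$. By (C2), the currents defined on $Q$ by $e$ and $h_v\circ e$ agree in $U$. Then (C1) gives
$$h_v(S(e,Q))\cap U=S(e,Q)\cap U.$$
Since $h_v$ is injective, the claim holds whenever $z$ and $h_v(z)$ lie in $U$. □

**Proposition 3.1** *Let $O$ have rank $r\ge1$. Let $e$ be a slice of an endpoint map based in $O$, defined near $0\in\mathbb R^r$ and differentiable at $0$ with rank $r$. Put $x=e(0)$, and let $V$ be the range of $Je(0)$. For each sufficiently small cube $D$ centered at $0$, there is a locally compact plaque $P$ with $x\in P\subset e(D)\setminus e(\partial D)$. Moreover:*

1. *$T_xP=V$;*
2. *the orthogonal projection onto $V$ maps each neighborhood of $x$ in $P$ onto a neighborhood of the projection of $x$.*

*Proof* Let $\pi$ be the left inverse of $Je(0)$ with kernel $V^\perp$, and put $F(u)=\pi(e(u)-x)$. Take $D$ so small that $\|F(u)-u\|\le\|u\|/2$ on $D$. Then
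$$\|u\|\le2\|F(u)\|\le2\|\pi\|\,\|e(u)-x\|,\qquad\forall u\in D.\tag{2}$$
In particular, $x\notin e(\partial D)$.

Let $\eta$ be an $r$-form on $\mathbb R^r$ with integral $1$ and with support in a small ball about $0$. Applying (C2) to the linear homotopy from the identity to $F$ gives $\int_DF^*\eta=1$. Hence $S=S(e,D)$ contains a point $e(u)$ with $F(u)\in\operatorname{supp}\eta$. Shrinking the ball and using (2) shows that $x\in S$.

Let $P=S\setminus e(\partial D)$, which is locally compact. Suppose that $\Phi^\xi(s,c)=y\in P$, and let $h$ be the variation of $\Phi^\xi_s$ at $y$. The map $(v,u)\mapsto h_v(e(u))$ is a slice, so it has rank at most $r$ by Lemma 3.1. Lemma 3.2 gives $\Phi^\xi(s+v,c)=h_v(y)\in P$ for small $v$. Thus $P$ is orbit-open.

If $G\subset P$ is orbit-open, then $D\setminus e^{-1}(G)$ is compact. So is its image $e(D)\setminus G$, and therefore $G$ is open in the Euclidean topology of $P$. Hence $P$ is a plaque.

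Finally, $e(u)\in P$ for all small $u$. Together with (2) and differentiability at $0$, this gives Property 1. Together with (B), it gives Property 2. □

A slice $e$ as in the proposition exists by the definition of rank.

### 3.2 Lipschitz Charts and Lexicographic Rank

**Theorem 3.1** *If every member of $\mathcal F$ is directionally differentiable, then every orbit of rank $r$ is an immersed Lipschitz submanifold of dimension $r$.*

*Proof* Assume $r\ge1$, and take $e,x,D,P$ from Proposition 3.1. Every $y\in P$ equals $g(x)$ for some transition map $g$, which carries a neighborhood of $x$ in $P$ onto a neighborhood of $y$ in $P$. By Lemma 2.2 and (1), $T_yP$ exists.

Let $\kappa_\rho(y)$ be the restriction of $\operatorname{dist}(\cdot,(P-y)/\rho)$ to the closed unit ball. Then $\kappa_\rho(y)$ converges uniformly as $\rho\downarrow0$, and
$$\|\kappa_\rho(y)-\kappa_\rho(y')\|_\infty\le\|y-y'\|/\rho.$$
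The relatively closed sets
$$P_j=\{y\in P:\ \|\kappa_\rho(y)-\kappa_{\rho'}(y)\|_\infty\le\tfrac18\ \text{ for all }0<\rho,\rho'\le1/j\}$$
therefore cover $P$. By Baire's theorem, some $P_j$ contains a nonempty relatively open set $G$.

The set $G$ contains a bi-Lipschitz image of a neighborhood of $x$ in $P$, so $\mathcal H^r(G)>0$ by Property 2. By the area formula, $e$ has rank $r$ at some $u_0$ with $y_0:=e(u_0)\in G$. Apply Proposition 3.1 to $e(u_0+\cdot)$. The resulting plaque coincides with $P$ near $y_0$. Thus Properties 1 and 2 hold for $P$ at $y_0$, with an $r$-dimensional subspace $V_0$.

Let $G'=\{y\in G:\|y-y_0\|<1/(8j)\}$. For $y\in G'$ and $\rho\le1/j$, comparison with $\kappa_{1/j}(y)$ and $\kappa_{1/j}(y_0)$ yields
$$\|\kappa_\rho(y)-\operatorname{dist}(\cdot,V_0)\|_\infty\le\tfrac38.$$
For distinct $y,y'\in G'$, take $\rho=\|y'-y\|$ and evaluate at $(y'-y)/\rho$ to obtain
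$$\operatorname{dist}(y'-y,V_0)\le\tfrac38\|y'-y\|.$$
The projection onto $V_0$ is therefore bi-Lipschitz on $G'$. By Property 2, $P$ coincides near $y_0$ with the graph of a Lipschitz map $\psi$ from an open subset of $V_0$ to $V_0^\perp$. The bi-Lipschitz shear $(a,b)\mapsto(a,b-\psi(a))$ flattens this graph. Transition maps carry this chart to every point of the orbit. □

**Corollary 3.1** *Suppose that every member of $\mathcal F$ is lexicographically smooth. The dimension of the orbit of $c$ is the largest rank of $J_LE(s;M)$, over all endpoint maps $E$ based at $c$, all $s$, and all nonsingular $M$. The maximum is attained with $M=I$. In particular, the orbit is open iff one of these matrices has rank $n$.*

*Proof* Let $r$ be the rank of the orbit. Every endpoint map based in the orbit is a slice of one based at $c$. By Lemma 3.1, some $E$ based at $c$ has rank $r$ at some $s$, and there $J_LE(s;I)=JE(s)$.

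Conversely, by Theorem 3.1, any $E$ factors near any $s$ as $\alpha\circ\beta$, where $\alpha$ and $\beta$ are Lipschitz and $\beta$ takes values in $\mathbb R^r$. Rescaling both factors and applying the Arzelà–Ascoli theorem gives such a factorization of $E'(s;\cdot)$. By iteration, the linear map $J_LE(s;M)$ has one as well. Its range thus has Hausdorff dimension at most $r$. □

The matrices in Corollary 3.1 are obtained by solving the sensitivity ODE of [3, Theorem 4.2] along the successive arcs.

## 4 Foliations for Path Differentiable Right-Hand Sides

### 4.1 Constructing Product Charts

Call $s$ a *strict point* of $E=\Phi^\xi(\cdot,c)$ iff $E$ is differentiable at $s$ and, for each $\varepsilon>0$,
$$\|\Phi^\xi(s',c')-\Phi^\xi(s'',c')-JE(s)(s'-s'')\|\le\varepsilon\|s'-s''\|\tag{3}$$
for all $s',s''$ near $s$ and all $c'$ near $c$. The uniformity in $c'$ is what controls neighboring orbits.

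**Lemma 4.1** *If every member of $\mathcal F$ is path differentiable, then almost every point in the domain of each endpoint map is strict.*

*Proof* Fix $c$ and a coordinate vector $d\in\mathbb R^k$. By Lemma 2.2, the set $\partial\Phi^\xi(s,c)(d,0)$ is a singleton for almost every $s$ on each line parallel to $d$. Its diameter is upper semicontinuous in $s$, hence measurable. By Fubini's theorem, for almost every $s$ all elements of $\partial\Phi^\xi(s,c)$ have the same first $k$ columns. At such a point, upper semicontinuity of $\partial\Phi^\xi$ and the mean value theorem [1, Proposition 2.6.5] give (3), with these columns forming $JE(s)$. □

**Theorem 4.1** *Suppose that every member of $\mathcal F$ is path differentiable, and let $O$ be an orbit of rank $r$. Then $O$ is an immersed Lipschitz submanifold of dimension $r$. At each $y\in O$ there is a bi-Lipschitz product chart $\Psi:U\times W\to X$, with $W\subset\mathbb R^{n-r}$ an open ball and $\Psi(0,0)=y$. Each $\Psi(\cdot,w)$ is a slice of an endpoint map, and $\Psi(U\times\{0\})$ is a plaque.*

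*Proof* The case $r=0$ is trivial. Otherwise, by Lemmas 3.1 and 4.1, some $E=\Phi^\xi(\cdot,c)$ with $c\in O$ has a strict point $s$ of rank $r$. Transition maps transport charts, so it suffices to treat $x=E(s)$.

Choose linear maps $B:\mathbb R^r\to\mathbb R^k$ and $\pi:\mathbb R^n\to\mathbb R^r$ with $\pi JE(s)B=I$. Let $h$ be the variation of $\Phi^\xi_s$ at $x$, and put
$$F(u,z)=\pi(h_{Bu}(z)-x).$$
By (3), for $u,u'$ in a small closed ball about $0$ and for $z$ near $x$,
$$\|F(u,z)-F(u',z)-(u-u')\|\le\tfrac12\|u-u'\|.$$
Also, $F$ is Lipschitz and $F(0,x)=0$. By the contraction principle, for $z$ near $x$ the equation $F(u,z)=0$ has a unique solution $u(z)$ in this ball. This solution is Lipschitz in $z$, and $u(x)=0$. Define
$$\Gamma(z)=\big(u(z),\,h_{Bu(z)}(z)-x\big)\in\mathbb R^r\times\ker\pi,\qquad \Psi(u,w)=h_{Bu}^{-1}(x+w).$$
Both maps are Lipschitz, and $\Psi\circ\Gamma$ is the identity near $x$. For small $(u,w)\in\mathbb R^r\times\ker\pi$, one has $F(u,\Psi(u,w))=\pi w=0$. Uniqueness then gives $\Gamma(\Psi(u,w))=(u,w)$. Each $\Psi(\cdot,w)$ is a slice of an endpoint map based at $x+w$. Hence $\Psi$ is a bi-Lipschitz product chart.

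By (3), the slice $e(u)=E(s+Bu)$ is bi-Lipschitz near $0$. The plaque $P$ of Proposition 3.1 is therefore homeomorphic to the open set $e^{-1}(P)\subset\mathbb R^r$. For small $U$, the map $\Psi(\cdot,0)$ sends $U$ continuously and injectively into $P$. By invariance of domain its image is a plaque, and $\Gamma$ flattens this plaque. □

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, the dimension of the orbit of $y$ is lower semicontinuous in $y$, and is locally constant on a dense open set. If it equals $r$ throughout the image of $\Psi$, then the $n-r$ coordinates $w$ are Lipschitz first integrals of every member of $\mathcal F$ there.*

*Proof* Every orbit meeting the chart contains a bi-Lipschitz image of $U$, so it has dimension at least $r$. A bounded, integer-valued, lower semicontinuous function is locally constant on a dense open set. If all orbits meeting the chart have dimension $r$, then each $\Psi(U\times\{w\})$ is orbit-open by invariance of domain. A trajectory within the chart therefore stays in one of these sets. □

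### 4.2 Controllability in Forward Time

A transition map $\Phi^\xi_s$ is *forward* iff all $s_i>0$. The family $\mathcal F$ is *controllable* iff, for all $c,y\in X$, some forward transition map sends $c$ to $y$. No symmetry of $\mathcal F$ is assumed, so systems with drift are included. For smooth fields, results of the following kind are due to Sussmann [10].

**Theorem 4.2** *Suppose that $\mathcal F$ is controllable and that its members are path differentiable.*

1. *For all $c,y\in X$, there is a slice $u\mapsto\Phi^\xi(s+Bu,c)$, with all $s_i>0$, that sends $0\in\mathbb R^n$ to $y$ and is a bi-Lipschitz homeomorphism between neighborhoods of these points.*
2. *For each compact $C\subset X$, there exist $f_1,\dots,f_p\in\mathcal F$ and $\varepsilon>0$ with the following property. Any locally Lipschitz fields $\tilde f_i$ with $\sup_X\|\tilde f_i-f_i\|<\varepsilon$ can steer each point of $C$ to each other point of $C$ in forward time.*

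*Proof* Let $r_+\ge1$ be the largest rank of any endpoint map at a point with positive coordinates. The main step is to show that $r_+=n$.

Apply Lemmas 3.1 and 4.1 on the positive orthant. They provide a slice $e(u)=\Phi^\xi(s+Bu,c_0)$, with all $s_i>0$, that is bi-Lipschitz near $0\in\mathbb R^{r_+}$. Let $P$ be the germ at $x=e(0)$ of the image of a small cube. Suppose that $g_1,g_2$ are forward and $g_2g_1$ is defined at $x$. Composing $g_2g_1e$ with the variation of $g_2$ gives a slice with positive durations, which has rank at most $r_+$. By (C1) and Lemma 3.2,
$$\text{the variation of }g_2\text{ locally preserves }g_2g_1(P).\tag{4}$$

Choose a forward $g_0$ sending $x$ to $c_0$, and put $\ell=\Phi^\xi_s\circ g_0$. Let $g$ be the identity, or a forward map fixing $x$. By (4) with $g_2=\Phi^\xi_s$, the germ $\ell g(P)$ contains $e(u)$ for small $u$, and thus contains $P$. Both are germs of $r_+$-manifolds, so they coincide by invariance of domain. Hence $\ell g(P)=P=\ell(P)$, which gives $g(P)=P$.

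Composing with a forward return map now shows that $P_y:=g(P)$ is the same germ for all forward $g$ with $g(x)=y$. Thus
$$\phi^f_t(P_y)=P_{\phi^f_t(y)}$$
for $t>0$, and by inversion for all admissible $t$. Moreover, each $y$ is reached from $x$ by a forward map whose last arc follows a prescribed $f\in\mathcal F$. By (4), $\phi^f_t(z)\in P_y$ for $z\in P_y$ near $y$ and small $|t|$.

These two facts and induction on word length show that each endpoint map $E$ sends a neighborhood of each $s'$ into $P_{E(s')}$, whatever the signs of the durations. These sets have Hausdorff dimension $r_+$, so (B) shows that all endpoint maps have rank at most $r_+$. But $X$ is a single orbit, whose rank is $n$ by Theorem 4.1. Therefore $r_+=n$.

Adding forward arcs from $c$ to $c_0$ and from $x$ to $y$ proves Statement 1. Denote the resulting slice by $\bar e$. Let $\tilde e$ be the same slice for perturbed fields and a perturbed initial point. By Gronwall's inequality, $\bar e^{-1}\circ\tilde e$ is uniformly close to the identity on a fixed small ball when the perturbations are small. By (B), $\tilde e$ covers a fixed neighborhood of $y$. Compactness of $C\times C$ gives Statement 2. □

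## 5 Failure of the Foliation Theorem for Lexicographically Smooth Right-Hand Sides

The counterexample places a sequence of thin invariant sets beside a flat orbit. Each has the homotopy type of the complex $Y$ in (T1). A product chart would give these sets compact cross-sections of the same homotopy type, which (T2) forbids.

Let $\mathbb B^m$ be the open unit ball of $\mathbb R^m$.

**Lemma 5.1** *For some $m$, there exist a compact smooth submanifold with boundary $N\subset\mathbb B^m$ and a smooth map $q:N\to\mathbb T$ such that the sets*
$$M_i=\{(z,w)\in\mathbb T^3\times N:\ z_i=q(w)\},\qquad i=1,2,$$
*have the following properties.*

1. *A compactly supported smooth isotopy of $\mathbb T^3\times\mathbb B^m$ carries $M_1$ onto $M_2$.*
2. *The preimage $\tilde M_1$ of $M_1$ in $\mathbb R^3\times\mathbb B^m$ is homotopy equivalent to $Y$.*

*Proof* By (T1), there is a compact smooth domain $N_0\subset\mathbb R^d$ homotopy equivalent to $Y\times\mathbb T$, namely a regular neighborhood of a finite complex. Let $N$ be the product of $N_0$ with a closed disk of dimension $l\ge d+3$, with corners rounded. Let $q$ be a smooth map homotopic to $N\simeq Y\times\mathbb T\to\mathbb T$. Put
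$$M=N\times\mathbb T^2,\qquad p(w,z_2,z_3)=(q(w),z_2,z_3),$$
and let $\sigma$ exchange the first two coordinates of $\mathbb T^3$.

Exchanging the two circles in $Y\times\mathbb T^2\simeq N\times\mathbb T$ defines a homotopy self-equivalence $a_0$ of $N\times\mathbb T$. Then $a=a_0\times\mathrm{id}_{\mathbb T}$ satisfies $pa\simeq\sigma p$, and has zero torsion by (T3).

The map $a$ is homotopic to a diffeomorphism, by the following argument of Mazur [24]. By (T5), its restriction to the core $N_0\times\mathbb T^2$ is homotopic to an embedding in $\operatorname{int}M$. Both manifolds are parallelizable, so the normal bundle is stably trivial. Its rank $l$ exceeds $d+2$, so it is trivial. A tubular neighborhood therefore gives an embedding $b:M\to\operatorname{int}M$ homotopic to $a$.

Let $C=M\setminus\operatorname{int}b(M)$. Since $l\ge3$, the inclusion $\partial M\subset M$ induces an isomorphism of fundamental groups. By van Kampen's theorem, so do the inclusions of both boundary components into $C$. Excision in the universal covers shows that $b(\partial M)\subset C$ is a homotopy equivalence with the same torsion as $b$, namely zero. By duality, $C$ is an h-cobordism, and by (T4) it is a collar. Absorbing the collar gives a diffeomorphism $\bar b:M\to M$ homotopic to $a$.

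Now place a scaled copy of $N$ in $\mathbb B^m$, with $m\ge2\dim M$. The embedding
$$\iota(w,z_2,z_3)=(p(w,z_2,z_3),w)$$
has image $M_1$, and $(\sigma\times\mathrm{id})\circ\iota\circ\bar b$ has image $M_2$. These embeddings are homotopic, since $\sigma p\bar b\simeq p$ and $\mathbb B^m$ is contractible. Property 1 follows from (T5).

Finally, $\tilde M_1$ is the pullback by $p$ of the covering $\mathbb R^3\to\mathbb T^3$. It is thus homotopy equivalent to $Y\times\mathbb R^3$. □

**Theorem 5.1** *For some $n$, there are two globally Lipschitz continuous vector fields $f_0,f_1$ on $\mathbb R^n$ with the following properties.*

1. *The field $f_1$ is $C^\infty$, and $f_0$ is Fréchet differentiable everywhere. Thus both are lexicographically smooth, and all orbits are immersed Lipschitz submanifolds.*
2. *One orbit $O$ is a four-dimensional linear subspace.*
3. *No point of $O$ has a product chart.*

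*Proof* *Step 1: the vector fields.* Lift the isotopy of Lemma 5.1 to $\mathbb R^3\times\mathbb B^m$, and extend it by the identity to $\mathbb R^3\times\mathbb R^m$. Parametrize it smoothly as $G_\theta$, $\theta\in\mathbb R$, with $G_\theta=\mathrm{id}$ for $\theta\le0$ and $G_\theta=G_1$ for $\theta\ge1$. Then $G_1(\tilde M_1)=\tilde M_2$, the preimage of $M_2$.

The generating field $\beta(\theta,z,w)$ is smooth and $\mathbb Z^3$-periodic in $z$, and vanishes unless $0<\theta<1$ and $\|w\|<1$. Hence $\beta$ and its first derivatives are bounded, and every $G_\theta$ moves points by at most a constant $L$.

For $j\ge2$, let $w_j=(2^{-j},0,\dots,0)\in\mathbb R^m$ and $\rho_j=4^{-j}$. The closed balls with centers $w_j$ and radii $\rho_j$ are disjoint. Choose a smooth, compactly supported $a:\mathbb R\to\mathbb R^3$ whose values span $\mathbb R^3$, with
$$a=0\text{ on }[0,1],\qquad a_1(\theta)=0\text{ for }\theta\le0,\qquad a_2(\theta)=0\text{ for }\theta\ge1.$$
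On $\mathbb R^n=\mathbb R\times\mathbb R^3\times\mathbb R^m$, define
$$f_0(\theta,z,w)=\Big(1,\ \sum_{j\ge2}\rho_j\,\beta\Big(\theta,\frac z{\rho_j},\frac{w-w_j}{\rho_j}\Big)\Big),\qquad f_1(\theta,z,w)=(0,a(\theta),0).$$

Off $O:=\{w=0\}$, the field $f_0$ is smooth with bounded derivative. Also, $\|f_0-(1,0,0)\|$ is bounded by a constant multiple of $\|w\|^2$. Thus $f_0$ is differentiable on $O$ with derivative zero, and is globally Lipschitz. The subspace $O$ is invariant, and it is a single orbit because the values of $a$ span $\mathbb R^3$. Theorem 3.1 now gives Properties 1 and 2, and shows that $O$ has rank four.

*Step 2: invariant sets.* Define
$$Z=\{(\theta,G_\theta(\zeta)):\theta\in\mathbb R,\ \zeta\in\tilde M_1\},\qquad Z_j=\{(\theta,\rho_jz,w_j+\rho_jw):(\theta,z,w)\in Z\}.$$
Each $Z_j$ is closed in $\mathbb R^n$, is a manifold with boundary, and is homotopy equivalent to $Y$. It is invariant under $f_0$ by construction. The set $\tilde M_i$ is invariant under all translations of $z$ that fix $z_i$. The conditions on $a$ therefore make $Z_j$ invariant under $f_1$ too. Hence $Z_j$ is a union of orbits.

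*Step 3: a deformation.* Deform $Z$ within itself in three stages, each with parameter $t\in[0,1]$.

- Move $(\theta,G_\theta(\zeta))$ to $((1-t)\theta,G_{(1-t)\theta}(\zeta))$. This stage ends in $\{0\}\times\tilde M_1$.
- Move $\zeta=(z,w)\in\tilde M_1$ to $G_1^{-1}\big(G_1(\zeta)-t((z_1,0,0),0)\big)$. This stays in $\tilde M_1$, since $\tilde M_2$ is invariant under translation of $z_1$.
- Multiply $z_2$ and $z_3$ by $1-t$.

Throughout, $|\theta|$ does not increase, $\|w\|<1$, and $\|z\|$ increases by at most $4L$. At the end, $\theta=0$ and $\|z\|\le2L$. Rescaling gives homotopies $K^j_t:Z_j\to Z_j$ and numbers $\varepsilon_j\to0$ such that
$$K^j_0=\mathrm{id},\qquad\|K^j_t(y)\|\le\|y\|+\varepsilon_j,\qquad\|K^j_1(y)\|\le\varepsilon_j.\tag{5}$$

*Step 4: compact cross-sections.* Suppose that some point of $O$ has a product chart. Transition maps are global homeomorphisms here, so the origin has one too. Write it as $\Psi:\mathbb R^4\times W\to\mathbb R^n$, with $\Psi(0,\omega_0)=0$. The space $W$ is locally compact and metrizable, being homeomorphic to a closed subset of the open image of $\Psi$.

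By invariance of domain, $\Psi(\mathbb R^4\times\{\omega_0\})$ is open in $O$. There is thus a compact neighborhood $W'$ of $\omega_0$ in which $\Psi(0,\omega)\in O$ only for $\omega=\omega_0$. The sets
$$F_j=\{\omega\in W':\Psi(0,\omega)\in Z_j\}$$
are compact. As $j\to\infty$, they can accumulate only at $\omega_0$, because the sets $Z_j$ accumulate only on $O$.

Put $U'=\Psi(\mathbb R^4\times\operatorname{int}W')$, and choose $\delta>0$ with $\{\|y\|<2\delta\}\subset U'$. Fix $j$ so large that
$$F_j\subset\operatorname{int}W',\qquad\Psi(\{0\}\times F_j)\subset\{\|y\|<\delta\},\qquad\varepsilon_j<\delta.$$
Since $Z_j$ is a union of orbits,
$$Z_j\cap U'=\Psi(\mathbb R^4\times F_j).$$
Let $\operatorname{pr}:Z_j\cap U'\to F_j$ be the resulting projection, and let $\iota(\omega)=\Psi(0,\omega)$. These maps exhibit $F_j$ as a retract of an open subset of a manifold with boundary. Hence $F_j$ is a compact ANR.

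*Step 5: the contradiction.* By (5), the map $\alpha=\operatorname{pr}\circ K^j_1:Z_j\to F_j$ is defined. Also by (5), $K^j_t(\iota(F_j))\subset U'$ for every $t$. Therefore $\operatorname{pr}\circ K^j_t\circ\iota$ is a homotopy from the identity of $F_j$ to $\alpha\iota$. Contracting the factor $\mathbb R^4$ shows that $\iota\alpha\simeq K^j_1\simeq\mathrm{id}_{Z_j}$.

Thus $F_j\simeq Z_j\simeq Y$. By (T2), $Y$ is homotopy equivalent to a finite complex, contradicting (T1). □

## 6 Conclusions

For locally Lipschitz continuous vector fields, directional differentiability makes each orbit a Lipschitz submanifold. Under lexicographic smoothness, the sensitivities of [3] determine its dimension. Neither hypothesis ensures a product structure across orbits, as Theorem 5.1 shows. Path differentiability does ensure one, with bi-Lipschitz charts, so Stefan's theorem is available for piecewise differentiable, semialgebraic and semismooth models.

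Two questions are not settled here. The first is whether orbits have bi-Lipschitz charts when the fields are only assumed to be locally Lipschitz continuous. The second is the least dimension in which product charts can fail; no attempt was made to minimize $n$ in Theorem 5.1.

## Appendix

This example shows that the charts in Theorems 3.1 and 4.1 cannot generally be $C^1$. It also shows that Corollary 3.1 fails if lexicographic derivatives are replaced by arbitrary elements of Clarke's generalized Jacobian or of its plenary hull.

*Example A.1* With $t^+=\max(t,0)$, consider the piecewise polynomial fields
$$f(x)=(1,\,0,\,x_1^+|x_2|),\qquad g(x)=(0,\,(-x_1)^+,\,0)$$
on $\mathbb R^3$. Both conserve $x_3-\tfrac12(x_1^+)^2|x_2|$, and every value of $(x_1,x_2)$ is attainable from every point. The orbits are thus the level sets of this function. They are two-dimensional, with a crease where $x_2=0<x_1$.

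For the word $(g,f,g,f)$ and the base point $(-1,0,0)$, the endpoint map is
$$E_1=s_2+s_4-1,\qquad E_2=s_1+s_3(1-s_2)^+,\qquad E_3=\tfrac12(E_1^+)^2|E_2|.$$
Approaching $s=(0,1,1,1)$ through $\{s_2>1,\ E_2>0\}$ and through $\{s_2<1,\ E_2<0\}$ gives the limiting Jacobians
$$\begin{bmatrix}0&1&0&1\\1&0&0&0\\\frac12&0&0&0\end{bmatrix},\qquad\begin{bmatrix}0&1&0&1\\1&-1&0&0\\-\frac12&\frac12&0&0\end{bmatrix}.$$
Their average lies in $\partial E(s)$ and has rank three. Every lexicographic derivative of $E$ has rank at most two, by Corollary 3.1.
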